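# EUFⁿ: A Short Proof of Decidability, and NP-Completeness of the Quantifier-Free Fragment

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic EUFⁿ of Du, Chen, Hong and Dong adds to the theory of Equality with Uninterpreted Functions (EUF) terms $w^{\ell}(t)$. Here $w$ is an explicitly written composition of unary functions and $\ell$ is a linear expression in natural number variables. Using a symbolic congruence closure algorithm, they reduce quantifier-free satisfiability to existential Presburger arithmetic with divisibility and obtain a 2NEXPTIME upper bound.

We prove this theorem with two short model constructions and no congruence closure. The first replaces all function symbols by a single unary one. The second describes a model of that function by a forest attached to cycles. With the same arithmetic decision procedure, they give a NEXPTIME bound. A further elementary lemma makes that procedure unnecessary and shows that quantifier-free EUFⁿ satisfiability is NP-complete.

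## 1 Introduction

EUF is the logic of equations between terms whose function symbols may be interpreted arbitrarily. Its quantifier-free formulas are decided by congruence closure, which merges terms until the equivalence is compatible with every function [10, 17]. An EUF term has a fixed depth, so it cannot describe the result of running a loop an unknown number of times.

Du, Chen, Hong and Dong [11] introduced EUFⁿ to provide such terms, for example $f^n(x)$ and $(g\circ f)^{2n+1}(x)$. Their main theorem is that quantifier-free EUFⁿ satisfiability is decidable in 2NEXPTIME [11, Theorems 2, 5 and 6]. Their proof runs congruence closure for all values of the exponents at once, on a graph whose edges carry arithmetic conditions. It propagates equivalences, inherits superterm edges, and combines periods by greatest common divisors. It then needs a termination argument, a correctness invariant and a bound on the size of the conditions.

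We describe a model instead of computing the consequences of the equations. Call a point of a model *named* if it is the value of a subterm. A path that starts at a named point matters only through the time and place at which it next meets one. This observation is used twice, once to eliminate all but one function symbol and once to translate the remaining symbol into arithmetic.

The paper makes two contributions.

1. **A short proof of the theorem of [11]** (Theorem 1). It covers the whole quantifier-free fragment, with Boolean connectives, iterated compositions and non-iterated functions of any arity. It consists of Lemmas 1 and 2 and the arithmetic decision procedure [14] that is also used in [11]. The resulting bound is NEXPTIME.
2. **The exact complexity of the same fragment** (Theorem 2). One more lemma, proved from textbook facts, replaces the appeal to [14] and shows that satisfiability is NP-complete.

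Section 2 recalls the logic. Section 3 contains the complete proof of Theorem 1, and Section 4 proves Theorem 2. Section 5 discusses related work, and Section 6 concludes.

## 2 Logic of EUFⁿ

### 2.1 Syntax of EUFⁿ

Let $A$ be the finite set of unary function symbols. A word $a_1\cdots a_k\in A^*$ denotes the composition $a_k\circ\cdots\circ a_1$, so letters are applied from left to right. The empty word $\varepsilon$ denotes the identity. Terms are generated by

$$t ::= x \;\mid\; w^{\ell}(t) \;\mid\; g(t_1,\dots,t_k).$$

Here $x$ is a variable of the uninterpreted sort, $w$ is a nonempty word, and $g$ has arity $k\ge2$. The *exponent* $\ell$ is an affine expression with integer coefficients in natural number variables. An ordinary application $f(t)$ is $f^1(t)$.

A *formula* is a Boolean combination of equations between terms. Words are written out letter by letter, and integers are written in binary.

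### 2.2 Semantics of EUFⁿ

An assignment $\sigma$ of natural numbers to the number variables is *admissible* for a formula $\Psi$ if every exponent in $\Psi$ is nonnegative under $\sigma$. This is the nonnegativity convention of [11]. For admissible $\sigma$, expanding every power gives an EUF formula $\Psi[\sigma]$.

**Definition 1 (Satisfiability [11]).** A formula $\Psi$ is satisfiable if $\Psi[\sigma]$ has a model for some admissible $\sigma$.

### 2.3 Two Examples of the Decision Procedure

**Example 1.** Consider $f^m(x)=x\wedge f^n(x)=x\wedge f(x)\ne x$. If we place $x$ on a cycle of unknown length $p$, the three literals become $p\mid m$, $p\mid n$ and $p\nmid 1$. Since the period is an unknown, no rule for combining periods is needed.

**Example 2.** Consider $f(x)=y\wedge g(y)=x\wedge (fg)^n(x)\ne x$. Pair each point with the infinite word that remains to be applied to it, and let $F$ apply and remove the first letter. Put $X=(x,fgfg\cdots)$ and $Y=(y,gfgf\cdots)$. The literals become $F(X)=Y$, $F(Y)=X$ and $F^{2n}(X)\neq X$. This is a contradiction involving only one function.

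## 3 The EUFⁿ Decision Algorithm

### 3.1 Overview of the Algorithm

On input $\Psi$, the algorithm takes three steps.

1. Compute a formula $\Theta$ with a single unary function symbol (Section 3.2).
2. Guess a diagram $D$, which fixes the shape of a model of $\Theta$ but not its lengths (Section 3.3).
3. Accept if the arithmetic formula $\Theta_D$, whose unknowns are those lengths and the number variables, has a solution (Section 3.4).

### 3.2 Reduction to One Function

Let $N$ be the length of $\Psi$ and $T$ its set of subterms. We may assume that $\Psi$ contains a unary symbol, by conjoining $f^0(x)=x$ if necessary.

Let $\Omega$ be the set of all suffixes of the infinite words $w^\omega=www\cdots$, where $w$ ranges over the words occurring in $\Psi$. Then $|\Omega|\le N$. Any two members of $\Omega$ have a common period of at most $N^2$, so distinct members differ within their first $N^2$ letters. For $u\in\Omega$, write $u=u_{<i}\,u_{\ge i}$, where $u_{<i}$ has length $i$.

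Take a new unary symbol $F$ and a new variable $\langle t,u\rangle$ for each $t\in T$ and $u\in\Omega$. Fix some $u_0\in\Omega$, and write

$$s\xrightarrow{u,\,i}t \quad\text{for}\quad F^i\langle s,u\rangle=\langle t,u_{\ge i}\rangle, \qquad\qquad s\approx t\quad\text{for}\quad s\xrightarrow{u_0,\,0}t .$$

Let $\Theta$ be the conjunction of the following formulas.

- **(C1)** $\Psi$, with each equation $s=t$ replaced by $s\approx t$.
- **(C2)** $\bigwedge_i s_i\approx t_i\;\to\; g(s_1,\dots,s_k)\approx g(t_1,\dots,t_k)$, whenever both of these terms are in $T$.
- **(C3)** $F^{|w|\ell}\langle s,w^\omega\rangle=\langle t,w^\omega\rangle$, for each $t=w^\ell(s)$ in $T$.
- **(C4)** $(s\xrightarrow{u,\,i}t)\leftrightarrow(s\xrightarrow{u',\,i}t)$, for all $s,t\in T$, all distinct $u,u'\in\Omega$, and all $i\ge0$ with $u_{<i}=u'_{<i}$.

Only values $i<N^2$ occur in (C4), so $\Theta$ is computable in polynomial time. Its atoms have the form $F^\ell(x)=y$ with $x,y$ variables. It has the same admissible assignments as $\Psi$.

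**Lemma 1 (One Function Suffices).** For every admissible $\sigma$, the formula $\Psi[\sigma]$ has a model if and only if $\Theta[\sigma]$ has a model.

*Proof.* Let $M$ be a model of $\Psi[\sigma]$. On $M\times\Omega$ define $F(m,au)=(a(m),u)$, and interpret $\langle t,u\rangle$ as $(t^M,u)$. Then $s\xrightarrow{u,\,i}t$ says that the word $u_{<i}$ takes $s^M$ to $t^M$. Hence (C1)–(C4) hold.

Conversely, fix a model of $\Theta[\sigma]$. By (C4) with $i=0$, for every $u\in\Omega$ we have $s\approx t$ if and only if $\langle s,u\rangle=\langle t,u\rangle$. Let $[t]$ be the $\approx$-class of $t$.

For $\alpha\in A^*$, write $s\xrightarrow{\alpha}t$ if $s\xrightarrow{u,\,|\alpha|}t$ for some $u\in\Omega$ beginning with $\alpha$. By (C4), this then holds for every such $u$. The relation therefore depends only on $[s]$ and $[t]$, and $[s]$ and $\alpha$ determine at most one class $[t]$. Moreover,

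$$s\xrightarrow{\beta}r\ \text{ and }\ s\xrightarrow{\beta\gamma}t\quad\text{imply}\quad r\xrightarrow{\gamma}t. \tag{1}$$

Indeed, for $u\in\Omega$ beginning with $\beta\gamma$ we have $F^{|\gamma|}\langle r,u_{\ge|\beta|}\rangle=F^{|\beta\gamma|}\langle s,u\rangle=\langle t,u_{\ge|\beta\gamma|}\rangle$.

We build a model on $(T/{\approx})\times A^*$. A point records the last named point visited and the letters read since then. Put $\hat t=([t],\varepsilon)$, and for $a\in A$ define

$$a([s],\alpha)=\begin{cases}\hat t&\text{if } s\xrightarrow{\alpha a}t,\\ ([s],\alpha a)&\text{if there is no such } t.\end{cases}$$

Interpret each variable $x$ as $\hat x$. For each $t=g(s_1,\dots,s_k)$ in $T$, set $g(\hat s_1,\dots,\hat s_k)=\hat t$. This is consistent by (C2). Define $g$ arbitrarily elsewhere.

We claim that $s\xrightarrow{\alpha}t$ implies that $\alpha$ takes $\hat s$ to $\hat t$, and argue by induction on $|\alpha|$. If $\alpha=\varepsilon$, then $\hat s=\hat t$. Otherwise write $\alpha=\beta\gamma$, where $\beta$ is the shortest nonempty prefix such that $s\xrightarrow{\beta}r$ for some $r$. By construction, $\beta$ takes $\hat s$ to $\hat r$. By (1) and the induction hypothesis, $\gamma$ takes $\hat r$ to $\hat t$. This proves the claim.

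By (C3) and the claim, $w^{\sigma(\ell)}$ takes $\hat s$ to $\hat t$ whenever $t=w^\ell(s)$ is in $T$. Induction on terms now shows that each $t\in T$ has value $\hat t$. So $s=t$ holds in the new model exactly when $s\approx t$, and (C1) gives $\Psi[\sigma]$. ∎

### 3.3 Diagrams

Let $X$ be the set of uninterpreted variables of $\Theta$.

**Definition 2 (Diagram).** A *diagram* consists of a rooted forest with at most $|X|+1$ nodes, a map from $X$ to its nodes, and a partition of its roots into *blocks*. A *weighting* chooses natural numbers as follows:

- a period $p_C\ge1$ for each block $C$;
- a position $\pi_r$ for each root $r$;
- a height $h_v$ for each node $v$, which is $0$ at a root and otherwise exceeds the height of the parent.

A weighted diagram defines a structure. Each block $C$ contributes a separate cycle $\mathbb Z/p_C\mathbb Z$ on which $F$ adds $1$, and a root $r\in C$ is the point $\pi_r \bmod p_C$. Each non-root $v$ is a new point. It is joined to its parent $v'$ by an $F$-path of length $h_v-h_{v'}$ whose interior points are also new. Each variable denotes its node, and we use the same letter for both.

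Let $r$ be the root of the tree containing $x$, and let $C$ be the block of $r$. The orbit of $x$ follows the branch from $x$ to $r$, reaches $r$ at time $h_x$, and then stays on the cycle of $C$. So for $\ell\ge0$, the atom $F^\ell(x)=y$ is equivalent in this structure to

$$\begin{cases}\ell=h_x-h_y&\text{if $y$ is a non-root on that branch (possibly $x$ itself)},\\ \ell\ge h_x\ \wedge\ p_C\mid(\ell-h_x+\pi_r-\pi_y)&\text{if } y\in C,\\ \mathbf{false}&\text{otherwise.}\end{cases}\tag{2}$$

**Lemma 2 (Diagrams Suffice).** For every interpretation of $F$ and $X$, there is a weighted diagram whose structure satisfies exactly the same atoms $F^i(x)=y$, for all $i\in\mathbb N$ and $x,y\in X$.

*Proof.* Let $P$ be the set of values of the variables. The *first return* of $v\in P$ is the pair $(d,F^d(v))$, where $d\ge1$ is least with $F^d(v)\in P$. It is undefined if there is no such $d$. First returns determine all the atoms: for $v,v'\in P$, we have $F^i(v)=v'$ exactly when some sequence of first returns of total time $i$ leads from $v$ to $v'$.

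Take $P$ as the set of nodes, and map each variable to its value. The periodic points of $P$ are the roots. They are grouped by the cycle on which they lie, and keep their actual periods and positions. Add one further root $\bot$, in a block of its own with period $1$.

If a nonperiodic $v\in P$ has first return $(d,v')$, give it parent $v'$ and height $h_{v'}+d$. If it has no first return, give it parent $\bot$ and height $1$. These parent edges contain no cycle, since they start at nonperiodic points. In the resulting structure the points of $P$ remain distinct and have the same first returns as before. ∎

### 3.4 Correctness and Complexity

For a diagram $D$, let $\Theta_D$ be the conjunction of $\Theta$ with every atom replaced by (2), the inequalities defining a weighting, and the inequalities $\ell\ge0$ for the exponents of $\Psi$. This is a quantifier-free formula of Presburger arithmetic with divisibility, computable from $\Psi$ and $D$ in polynomial time.

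As in [11], we now use the following result: the existential theory of $(\mathbb Z;0,1,+,\le,\mid)$ is decidable [3, 15], and lies in NEXPTIME [14].

**Theorem 1 (Decidability).** From a quantifier-free EUFⁿ formula $\Psi$ one can compute an existential formula $\Phi$ of Presburger arithmetic with divisibility such that $\sigma$ satisfies $\Phi$ if and only if $\sigma$ is admissible and $\Psi[\sigma]$ has a model. Satisfiability of $\Psi$ is decidable in NEXPTIME, and hence in 2NEXPTIME.

*Proof.* Let $\Phi=\bigvee_D\exists\,\mathbf h,\boldsymbol\pi,\mathbf p.\ \Theta_D$, where $D$ ranges over the finitely many diagrams. Every solution of $\Phi$ is admissible, so fix an admissible $\sigma$.

By Lemma 1, $\Psi[\sigma]$ has a model if and only if $\Theta[\sigma]$ has one. By Lemma 2, this holds if and only if $\Theta[\sigma]$ is true in the structure of some weighted diagram. By (2), that is equivalent to $\sigma$ satisfying $\Phi$.

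Both $D$ and $\Theta_D$ have polynomial size. Guessing $D$ and applying [14] to $\Theta_D$ therefore takes nondeterministic exponential time. ∎

## 4 NP-Completeness of EUFⁿ

The proof of the theorem of [11] is now complete. This section removes its dependence on [3, 14, 15] and improves the bound. The point is that in $\Theta_D$ every divisor is a period $p_C$, and the periods occur nowhere else except in $p_C\ge1$.

### 4.1 Small Solutions

Call an integer or a vector *small* if its bit length is bounded by a fixed polynomial in the input size.

**Lemma 3 (Small Solutions).** Consider a system of integer linear inequalities in $\xi\in\mathbb N^k$, together with conditions $j=1,\dots,m$ of the form

$$\exists p_j\ge1:\qquad p_j\mid a(\xi)\ \text{ for all } a\in H_j,\qquad p_j\nmid c_j(\xi).$$

Here $c_j$ is an integer affine form, and $H_j$ is a finite, possibly empty, set of such forms. If the system has a solution, it has one in which $\xi$ and all $p_j$ are small.

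*Proof.* Fix a solution $\xi^*$.

**Step 1: removing the inequalities.** Let $Q$ be the polyhedron defined by the inequalities and $\xi\ge0$. Then $Q=\operatorname{conv}V+\operatorname{cone}R$ for finite sets $V,R$ of small rational vectors [18, Theorem 10.2], and we may take $R$ integral.

By Carathéodory's theorem, $\xi^*=v+\sum_{i=1}^k\lambda_ir_i$ with $v\in\operatorname{conv}V$, $r_i\in R\cup\{0\}$ and $\lambda_i\ge0$. So $\xi_0=\xi^*-\sum_i\lfloor\lambda_i\rfloor r_i$ is a small integer point of $Q$. The points $\xi_0+\sum_i\eta_ir_i$ with $\eta\in\mathbb N^k$ all lie in $Q$, and they include $\xi^*$. After this substitution, it suffices to find a small $\eta\in\mathbb N^k$ meeting the $m$ conditions with small $p_j$.

Regard each affine form in $\eta$ as a linear form in $z=(z_0,\dots,z_k)$, evaluated at $z=(1,\eta)$. Regard $H_j$ as a matrix. Stack all these forms and the form $z_0$ into one matrix, and let $\Delta\ge1$ be the largest absolute value of its minors. By Hadamard's inequality, $\Delta$ is small.

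For a prime $q$, let $\nu_q$ be the $q$-adic valuation. For a vector it is the minimum over the entries, which is $\infty$ if the vector is zero or empty. Call $z\in\mathbb Z^{k+1}$ *good for $j$ at $q$* if

$$q\nmid z_0\qquad\text{and}\qquad e_j:=\nu_q(c_jz)<\nu_q(H_jz).$$

This property and the value $e_j$ are preserved when $z$ is multiplied by an integer prime to $q$, or replaced by a vector congruent to it modulo $q^{e_j+1}$.

The vector $z^*=(1,\eta^*)$ corresponding to $\xi^*$ is good for each $j$ at some prime $q_j$: take any prime with $\nu_{q_j}(c_jz^*)<\nu_{q_j}(p_j)$. We next make the prime powers $q^{e_j+1}$ small.

**Step 2: primes $q\le\Delta$.** Let $J=\{j:q_j=q\}$ and $B=\lfloor\log_q\Delta\rfloor$. Among the vectors good for all $j\in J$ at $q$, choose $z$ minimizing $\sum_{j\in J}e_j$. We claim that $e_j\le m(B+1)$ for all $j\in J$. This gives $q^{e_j+1}\le\Delta^{2m+1}$.

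Suppose the claim fails. Divide $\{1,\dots,m(B+1)\}$ into $m$ intervals of $B+1$ consecutive integers. One of them, say $[d,d+B]$, contains no $e_j$. Call $j\in J$ *high* if $e_j>d+B$ and *low* if $e_j<d$. At least one $j$ is high.

Stack the $c_j$ and $H_j$ of all high $j$ into a matrix $H$, so that $q^{d+B+1}$ divides $Hz$. Each nonzero invariant factor of $H$ divides a nonzero minor, and so has valuation at most $B$. In coordinates that put $H$ in Smith normal form, every coordinate of $z$ with a nonzero diagonal entry is therefore divisible by $q^{d+1}$. Hence $Hz=q^{d+1}Hb$ for some integer vector $b$. Put $z'=z-(q^{d+1}-q^d)b$. Then

$$Hz'=Hz/q\qquad\text{and}\qquad z'\equiv z\pmod{q^d}.$$

The congruence preserves $q\nmid z_0$, and preserves goodness and $e_j$ for each low $j$. The equation preserves goodness and lowers $e_j$ by one for each high $j$. This contradicts minimality.

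**Step 3: primes $q_j>\Delta$.** Write $q=q_j$. Neither $c_j$ nor $z_0$ lies in the rational row space of $H_j$. Indeed, if a form $c$ lies in that space, Cramer's rule expresses $\delta c$ as an integer combination of rows of $H_j$, with $0<|\delta|\le\Delta<q$. Then $\nu_q(cz^*)\ge\nu_q(H_jz^*)$, which is false for both $c_j$ and $z_0$.

Let $q'>\Delta$ be any prime. Nonzero minors stay nonzero modulo $q'$, so neither form lies in the row space of $H_j$ over $\mathbb F_{q'}$. Thus neither vanishes identically on the kernel of $H_j$ over $\mathbb F_{q'}$. A vector space is not the union of two proper subspaces, so both forms are nonzero at some vector of this kernel. An integer lift of that vector is good for $j$ at $q'$, with $e_j=0$.

By Bertrand's postulate, we can give each such $j$ its own prime $q'\in(\Delta,2^m\Delta]$ in place of $q_j$.

**Step 4: combining the primes.** We now have at most $m$ distinct primes $q$, each with one vector that is good for all the conditions assigned to $q$. Let $\mu_q$ be the largest $q^{e_j+1}$ among these conditions. By Steps 2 and 3, $\mu_q$ is small.

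Scale each vector so that $z_0\equiv1\pmod{\mu_q}$. The Chinese remainder theorem gives $\eta\in\mathbb N^k$, with entries below $\prod_q\mu_q$, such that $(1,\eta)$ is congruent to each vector modulo its $\mu_q$. This $\eta$ is small, and it meets condition $j$ with $p_j=q^{e_j+1}$ for the prime $q$ assigned to $j$. ∎

### 4.2 The Complexity of Satisfiability

**Theorem 2 (Complexity).** Satisfiability of quantifier-free EUFⁿ formulas is NP-complete. It is NP-hard already for conjunctions of literals with one unary function symbol.

*Proof.* By Lemmas 1 and 2 and equivalence (2), $\Psi$ is satisfiable if and only if some $\Theta_D$ has a solution. For membership in NP, it suffices to show that a solvable $\Theta_D$ has a small solution.

Fix a solution, and let $\xi$ collect all unknowns other than the periods. Record the truth values of the linear atoms in $\xi$ by linear inequalities. For a false equation, record the strict inequality that holds. For each block $C$, let $H_C$ be the set of forms $a$ for which the atom $p_C\mid a$ occurs and is true. For each false atom $p_C\mid c$, introduce a condition $j$ with $H_j=H_C$ and $c_j=c$.

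Lemma 3 gives small values of $\xi$ and the $p_j$. Redefine $p_C$ as the least common multiple of the $p_j$ belonging to $C$, or as $1$ if there are none. It is small, it divides every form in $H_C$, and it divides none of the forms $c_j$ belonging to $C$. So every atom of $\Theta_D$ keeps its truth value.

For hardness, consider the conjunction

$$f^{\ell'}(x)=y\ \wedge\ f(y)=y\ \wedge\ f^{\ell}(x)\ne y.$$

It forces $\ell<\ell'$. When $\ell<\ell'$, it holds on a path of length $\ell'$ ending in a fixed point. Copies with fresh $x,y$ can be satisfied on disjoint paths. We can therefore express $n_i<2$ for all $i$, together with $\sum_i a_in_i<b+1$ and $b<\sum_i a_in_i+1$. This is an arbitrary instance of Subset Sum. ∎

## 5 Related Work

The logic, the decidability theorem and the choice of existential Presburger arithmetic with divisibility as the target are due to Du et al. [11]. None of their lemmas is used here.

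Several ingredients of Section 3 are familiar. Condition (C2) is Ackermann's reduction [1]. The model built in Lemma 1 adapts the literal automaton of a prefix code [4]. The diagrams of Lemma 2 are a variant of the abstraction of singly linked heaps in which list segments are collapsed and their lengths kept in counters, as in Bouajjani et al. [5]. Bozga and Iosif [6] applied arithmetic with divisibility to programs with lists. Degtyarev, Matiyasevich and Voronkov [9] used the same arithmetic for simultaneous rigid E-unification with one unary symbol. For numerical exponents, Gurevich and Schupp [13] and Lohrey [16] decide subgroup membership by folding graphs whose edges are labelled by powers. Lemma 1 treats symbolic exponents without folding.

Lemma 3 follows Lipshitz's general plan [15] of removing inequalities, solving at each prime, and applying the Chinese remainder theorem. Guépin, Haase and Worrell [12] proved NP membership for existential linear arithmetic over $p$-adic fields. Step 2 is a direct argument for the special valuation constraints that arise here.

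Défossez et al. [8] proved NP membership for integer programs that compare the gcd of two linear forms with a constant, and Carroll and Elder [7] allowed more arguments. The conditions in Lemma 3 say instead that a gcd does not divide another linear form. Some restriction on the arithmetic is needed for an NP bound, since Barros, Cadilhac and Pérez [2] showed that the full existential theory with divisibility is NEXPTIME-complete.

## 6 Conclusion

Two first-return constructions reduce quantifier-free EUFⁿ to existential Presburger arithmetic with divisibility, and so prove the decidability theorem of Du et al. In the resulting formulas the divisors are otherwise unconstrained, which yields small solutions and NP-completeness. Formulas with bounded universal quantifiers, which [11] uses in one of its applications, lie outside this fragment and are not treated here.
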